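# A/B Testing under Interference with Minimal Network Information

Claude

*Autonomous unpublished manuscript*

## Abstract

When the subjects of an A/B test influence one another, estimating the global average treatment effect (GATE) takes some knowledge of their network. Shankar et al. (2024) showed that a superset of each neighborhood is enough. We ask how much knowledge is necessary, and whether some other kind of partial information would be cheaper. For bounded-degree networks on $n$ units under Bernoulli randomization, we prove that mean squared error $\varepsilon$ costs

$$\Big(1-\frac1k\Big)\log_2 n+\frac1k\log_2\frac1\varepsilon$$

bits per edge, up to a factor $1-\Theta(\sqrt\varepsilon)$ and an additive constant. Here $k$ is the effective order of the interactions. The lower bound holds for every summary of the network and every estimator, and supersets attain it. If the summary may also guide the randomization, then $\log_2(1/\varepsilon)+O(1)$ bits per edge suffice at every order, and this is optimal for linear estimators.

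## 1 INTRODUCTION

An A/B test is meant to predict what would happen if a treatment were given to everyone. When one unit's treatment changes another unit's outcome, comparing the two arms no longer answers this question. Most corrections rely on the graph of who affects whom, but the analyst often holds only a coarse description of it.

**(A) Linked devices:** A platform may not know which devices share an owner. It may still hold locations, IP addresses or the output of an identity model, each of which rules out some links.

**(B) Data minimization:** The owner of a contact network may be willing to release only a digest of it, such as community labels, hashed contact lists or quantized embeddings.

Shankar et al. (2024) treat such knowledge as a set of constraints on the adjacency matrix. They study one kind of constraint, a superset $\mathcal M_i$ of each neighborhood $\mathcal N_i$, and show that their UNITE estimator stays unbiased under it.

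A summary of a network can say many other things. It can constrain the neighborhoods of many units jointly while saying nothing about any one of them. An estimator can also use the outcomes to learn what the summary left out. So we ask: *what is the least that one must know about the network to estimate GATE, and are supersets the right thing to know?*

**Contributions.** We answer both questions for Bernoulli experiments on bounded-degree networks.

1. We determine the number of bits needed for a given mean squared error, over all summaries and all estimators (Theorem 1). Under linear interference, the cost per edge does not grow with the population. At effective order $k\ge2$, consistency needs a fraction $1-1/k$ of the bits that describe the whole network.
2. We show that supersets, with a lightly modified UNITE estimator, attain this cost (Theorem 2).
3. We prove a converse to the superset assumption. Any knowledge that permits accurate estimation yields short candidate lists, built one unit at a time (Theorem 3). Hence it cannot leave substantially more networks possible than supersets do (Theorem 4).
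4. We show that the $\log n$ term is a price of Bernoulli randomization. A design built from the summary removes it (Theorem 5).

## 2 RELATED WORK

When the graph is known, Cortez-Rodriguez et al. (2023) give an unbiased estimator, SNIPE, for low-order interactions under Bernoulli designs, together with a minimax lower bound. Kandiros et al. (2024) construct designs for unrestricted neighborhood interference. Kandiros et al. (2026) and Karwa and Airoldi (2026) bound the minimax risk over both designs and estimators. These lower bounds concern a known graph, so they do not measure the cost of knowing it.

At the other extreme, Basse and Airoldi (2018) establish limits on inference under arbitrary interference. Methods that dispense with the graph use additional data, such as baseline measurements (Yu et al., 2022) or repeated rounds (Gleich et al., 2026).

Work between these extremes fixes a type of partial information in advance. The closest paper is Shankar et al. (2024), whose estimator applies the SNIPE weights to supersets. Chen et al. (2026) use a centered bilinear estimator in a related problem, where a hidden matching lies in a given candidate graph. Weinstein and Nevo (2023) study misspecified networks, and Reeves et al. (2024) combine partial network data with a graph model. We know of no earlier result that optimizes over the type of information.

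Several of our tools come from other fields. A superset with false-positive rate $q$ is an approximate membership filter, which takes about $\log_2(1/q)$ bits per element (Bloom, 1970; Carter et al., 1978). The lower bound for filters does not apply here, since a summary need not answer membership queries. Our upper bound uses the random covering argument of rate–distortion theory. Our lower bound combines Le Cam's two-prior method with the random-order entropy method of Radhakrishnan (1997). Its sequential lists resemble the containers of Kleitman and Winston (1982).

## 3 SUPERSET CODES

We first set up the problem and state its solution. We then describe the estimator, the converse, and the effect of changing the design. Proofs are in the Appendix.

### 3.1 Notation and Assumptions

Fix integers $d\ge1$ and $1\le\beta\le d+1$, and a probability $p\in(0,1)$. The positive constants $c,C,C_0$, and those hidden in $O(\cdot)$, depend only on $(d,\beta,p)$. The values of $c$ and $C$ may change between lines. Logarithms and entropies are in base 2. Throughout, $dn$ is even and

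$$C_0/n\le\varepsilon\le1,$$

where $C_0$ is sufficiently large.

**(I) Bounded Degree (A1):** The network $A$ belongs to the set $\mathcal G$ of simple undirected graphs on $[n]$ with maximum degree at most $d$. We write $\mathcal N_i^\circ$ for the neighbors of $i$, and $\mathcal N_i=\mathcal N_i^\circ\cup\{i\}$.

**(II) Motif Model (A2):** Each potential outcome $Y_i:\{0,1\}^n\to[-1,1]$ is a polynomial of degree at most $\beta$ in $(z_j)_{j\in\mathcal N_i}$. We denote this class by $\mathcal Y(A)$. The case $\beta=1$ is linear interference, and $\beta=d+1$ is unrestricted neighborhood interference. The estimand is

$$\tau=\frac1n\sum_i\big(Y_i(\vec1)-Y_i(\vec0)\big).$$

**(III) Bernoulli Design (A3):** The treatments $Z_i$ are independent Bernoulli$(p)$ variables. The analyst observes $Z$ and $Y(Z)$.

A *$B$-bit summary* is any map $s:\mathcal G\to\{0,1\}^B$. It *achieves error $\varepsilon$* if some estimator satisfies

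$$\mathbb E\big[(\hat\tau(s(A),Z,Y(Z))-\tau)^2\big]\le\varepsilon\qquad\text{for all }A\in\mathcal G,\ Y\in\mathcal Y(A).\tag{1}$$

A network has at most $dn/2$ edges, so we call $2B/(dn)$ the number of *bits per edge*. Let $b^*(\varepsilon)$ be its least value among summaries that achieve error $\varepsilon$. For comparison, describing the network exactly takes $\log n+O(1)$ bits per edge.

**Remark 1.** Requirement (1) lets the outcomes be related to the summary in any way, as when users who accept cookies differ from those who refuse. A survey of units sampled independently of their outcomes is a different resource, and our lower bounds do not cover it. Nor do they cover summaries computed from the realized $Z$.

Finally, put

$$\beta^*=\begin{cases}\beta-1&\text{if }p=1/2\text{ and }\beta\text{ is even},\\ \beta&\text{otherwise,}\end{cases}\qquad k=\min(\beta^*,d).$$

We call $k$ the *effective order*. The critical superset size, and its cost per edge, will be

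$$D=(\varepsilon n)^{1/k},\qquad \Lambda=\log\frac nD=\Big(1-\frac1k\Big)\log n+\frac1k\log\frac1\varepsilon.$$

### 3.2 The Cost of Network Information

**Theorem 1.** *Under **A1–3**,*

$$(1-C\sqrt\varepsilon)\,\Lambda-C\ \le\ b^*(\varepsilon)\ \le\ (1-c\sqrt\varepsilon)\,\Lambda+C.$$

*In particular, $b^*(\varepsilon)=\Lambda+O(1)$ if $k=1$ or $\varepsilon\le(\log n)^{-2}$.*

Letting $\varepsilon\to0$, slowly in the upper bound, gives the threshold for consistency.

**Corollary 1.** *Under **A1–3**, the worst-case mean squared error can tend to zero with $b_n$ bits per edge if and only if*

- *$b_n\to\infty$, when $k=1$;*
- *$\liminf b_n/\log n\ge1-1/k$, when $k\ge2$.*

### 3.3 Estimation

A *superset code* is a fixed list of graphs on $[n]$. The summary of $A$ is the index of a listed graph $M\supseteq A$. The closed neighborhoods of $M$ are then supersets $\mathcal M_i\supseteq\mathcal N_i$. We draw the list from the Erdős–Rényi model with an edge probability $q$ of order $D/n$.

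To write the estimator, let

$$x_j=\frac{z_j-p}{\sqrt{p(1-p)}},\qquad x_S=\prod_{j\in S}x_j,\qquad \gamma_r=\Big(\frac{1-p}{p}\Big)^{r/2}-(-1)^r\Big(\frac p{1-p}\Big)^{r/2}.$$

Then $\gamma_{|S|}x_S=\prod_{j\in S}\frac{z_j-p}{p}-\prod_{j\in S}\frac{p-z_j}{1-p}$ is the weight that UNITE gives to the motif $S$. For $r\ge1$, the coefficient $\gamma_r$ vanishes exactly when $p=1/2$ and $r$ is even. This explains the definition of $\beta^*$. We use

$$\hat\tau_M=\frac1n\sum_iY_i\sum_{\substack{S\subseteq[n],\ |S|\le\beta^*\\ |S\setminus\{i\}|\le d}}\gamma_{|S|}\,x_S\prod_{j\in S}m_{ij},\tag{2}$$

where

$$m_{ij}=\begin{cases}1&j\in\mathcal M_i,\\ 0&j\notin\mathcal M_i\text{ and }k\ge2,\\ -q/(1-q)&j\notin\mathcal M_i\text{ and }k=1.\end{cases}$$

For $k\ge2$, this is UNITE with the motifs too large to occur left out. For $k=1$, the negative entries center the weights. They are a linear counterpart of the self-normalization in Shankar et al. (2024).

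**Theorem 2.** *Under **A1–3**, there is a superset code with at most $\Lambda+C$ bits per edge for which $\hat\tau_M$ is unbiased and has variance at most $\varepsilon$, for every $A\in\mathcal G$ and $Y\in\mathcal Y(A)$.*

The extra factor $1-c\sqrt\varepsilon$ in Theorem 1 comes from discarding a fraction of order $\sqrt\varepsilon$ of the units.

**Remark 2.** For supersets of size $\Delta$ and fixed $d$, the variance bound stated by Shankar et al. (2024) has order $\Delta^{\beta+1}/n$. Relying on it would cost at least $\frac12\log n-O(1)$ bits per edge even under linear interference. The supersets in our code give order $\Delta^k/n$.

### 3.4 Optimality of Supersets

Any knowledge about the network can be identified with the family $\mathcal F\subseteq\mathcal G$ of networks that it leaves possible. Call $\mathcal F$ *$\varepsilon$-estimable* if a single estimator $\hat\tau(Z,Y(Z))$ has mean squared error at most $\varepsilon$ for all $A\in\mathcal F$ and $Y\in\mathcal Y(A)$.

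**Theorem 3.** *Under **A1–3**, let $\mathcal F$ be an $\varepsilon$-estimable family of $d$-regular networks. Fix a distribution on $\mathcal F$, an order of the units, and $0<L\le n$. There are lists $\mathcal L_i$, each holding at most $L$ sets of size $k$, such that:*

1. *$\mathcal L_i$ is a function of the neighborhoods of the units before $i$;*
2. *the expected fraction of units $i$ for which some $k$-subset of $\mathcal N_i^\circ$ is missing from $\mathcal L_i$ is at most $C\sqrt{\varepsilon n/L}$.*

For $k=1$, the lists are supersets. Thus any knowledge that permits consistent estimation provides, one unit at a time, supersets of size $o(n)$ that are valid for almost every unit.

The proof places a treatment effect on precisely the motifs that are hard to predict from earlier neighborhoods. Such effects are nearly invisible in the data, so an accurate estimator can exist only if these motifs are rare. An entropy argument then turns predictability into a count.

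**Theorem 4.** *Under **A1–3**, every $\varepsilon$-estimable family of $d$-regular networks satisfies*

$$\log|\mathcal F|\le\frac{dn}2\Big(\log D+C+C\sqrt\varepsilon\,\Lambda\Big).$$

The leading term is what one gets by choosing each of the $dn/2$ edges from $D$ candidates.

### 3.5 Designs that Use the Summary

We now drop **A3** and let the distribution of $Z$ depend on the summary. An estimator is *linear* if it has the form $w_0+\frac1n\sum_iw_iY_i$, where the weights depend only on the summary and the design's randomness. Horvitz–Thompson, UNITE and self-normalized UNITE are all linear.

**Theorem 5.** *Under **A1–2**, the least number of bits per edge with which some design and some linear estimator achieve error $\varepsilon$ is $\log(1/\varepsilon)+O(1)$, for every $\beta\le d+1$.*

The construction gives the two ends of each edge matching labels from an alphabet of size $O(1/\varepsilon)$. It tosses one coin per label, and each unit copies the coin of one of its labels. For each neighbor of a unit, the analyst then knows a coin correlated with that neighbor's treatment, without knowing who the neighbor is.

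## 4 EXAMPLES

### 4.1 Effect of the Outcome Model

For $d\ge3$ and $C_0/n\le\varepsilon\le(\log n)^{-2}$, Theorems 1 and 5 give the following costs, up to an additive constant.

| Outcome model | Design | Bits per edge |
|---|---|---|
| Linear | Bernoulli, any $p$ | $\log(1/\varepsilon)$ |
| Quadratic | Bernoulli, $p=1/2$ | $\log(1/\varepsilon)$ |
| Quadratic | Bernoulli, $p\ne1/2$ | $\frac12\log(n/\varepsilon)$ |
| Cubic | Bernoulli, any $p$ | $\frac13\log(n^2/\varepsilon)$ |
| Unrestricted | Bernoulli, any $p$ | $\frac1d\log(n^{d-1}/\varepsilon)$ |
| Unrestricted | Best design, linear estimator | $\log(1/\varepsilon)$ |

Under quadratic interference, an even split is consistent with a vanishing fraction of the network's description. Every other fixed split needs half of it.

### 4.2 A Network That Can Be Learned

The lists in Theorem 3 must be allowed to depend on earlier neighborhoods. Take $d=\beta=1$, and let $\mathcal F$ consist of $n-1$ perfect matchings $\phi_1,\dots,\phi_{n-1}$ that partition the complete graph. Under the uniform distribution on $\mathcal F$, each unit's partner is uniform among the other units. So fixed supersets of size $o(n)$ miss almost every partner.

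Nevertheless, $\mathcal F$ is $O(n^{-1}\log n)$-estimable. Let $\phi_0$ be the identity, and put $G_s=\frac{\gamma_1}{n}\sum_iY_i\,x_{\phi_s(i)}$. If $\phi_{s^*}$ is the true matching, then $\mathbb EG_0+\mathbb EG_{s^*}=\tau$, and every other $G_s$ has mean zero.

Changing one treatment moves each $G_s$ by $O(1/n)$. By the bounded differences inequality, $e=\max_s|G_s-\mathbb EG_s|$ satisfies $\mathbb Ee^2=O(n^{-1}\log n)$. If $\hat s$ maximizes $|G_s|$ over $s\ge1$, then $|G_0+G_{\hat s}-\tau|\le4e$.

Thus an estimator can learn from the outcomes what no small fixed superset reveals. Theorems 1 and 4 account for such estimators.

## 5 CONCLUSION

For Bernoulli A/B tests on bounded-degree networks, neighborhood supersets are an optimal form of partial network information, to the precision of Theorem 1. Their cost is set by the effective order of the interactions, and a design that uses the summary removes this dependence.

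Three limitations remain. We treat $d$, $\beta$ and $p$ as fixed. The code in Theorem 2 comes from a probabilistic argument, and we give no efficient encoder. Finally, the lower bound for arbitrary designs covers only linear estimators, and we do not know whether nonlinear ones can improve on it.

## A Useful Lemmas

For fixed $d$ and even $dn$, Bender and Canfield (1978) show that the number of $d$-regular graphs on $[n]$ is

$$(1+o(1))\,e^{-(d^2-1)/4}\,\frac{(dn)!}{(dn/2)!\,2^{dn/2}\,(d!)^n}.$$

By Stirling's formula and the pigeonhole principle, a summary with $b$ bits per edge is therefore constant on some family $\mathcal F$ of $d$-regular networks with

$$\log|\mathcal F|\ge\frac{dn}2(\log n-b-C).\tag{3}$$

**Lemma 1.** *Let $\xi$ be a symmetric $n\times n$ random matrix with zero diagonal. Suppose its entries above the diagonal are independent and centered, with variances at most $\sigma^2$. Then*

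$$\mathbb E\max_{a\in[-1,1]^n}\|\xi a\|_2\le6n\sigma.$$

*Proof.* By duality, the maximum equals $\sup_{\|v\|_2\le1}\|\xi v\|_1$. Split $\xi$ into its upper and lower triangles. Either triangle has independent rows $\zeta_i$, and $\mathbb E|\langle\zeta_i,v\rangle|\le\sigma$.

Let $e_i$ be independent uniform signs. The symmetrization and contraction inequalities (Ledoux and Talagrand, 1991) give, in turn,

$$\mathbb E\sup_v\sum_i\big(|\langle\zeta_i,v\rangle|-\mathbb E|\langle\zeta_i,v\rangle|\big)\le2\,\mathbb E\sup_v\sum_ie_i|\langle\zeta_i,v\rangle|\le2\,\mathbb E\sup_v\sum_ie_i\langle\zeta_i,v\rangle.$$

The last expression equals $2\,\mathbb E\|\sum_ie_i\zeta_i\|_2\le2n\sigma$. So each triangle contributes at most $3n\sigma$. ∎

**Lemma 2.** *For distributions $P,Q$ on a finite set and any function $T$, with $\mathrm{KL}$ measured in nats,*

$$|\mathbb E_PT-\mathbb E_QT|\le\sqrt{\mathrm{KL}(P\|Q)}\,\Big(\sqrt{\mathbb E_PT^2}+\sqrt{\mathbb E_QT^2}\Big).$$

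*Proof.* Write $P-Q=(\sqrt P-\sqrt Q)(\sqrt P+\sqrt Q)$, and apply the Cauchy–Schwarz and triangle inequalities. Then use $\sum(\sqrt P-\sqrt Q)^2\le\mathrm{KL}(P\|Q)$, which follows from $\ln y\le y-1$. ∎

**Lemma 3.** *Let $N$ be a random $d$-subset of $[n]$, and let $S$ be a uniform $k$-subset of $N$. Let $R$ be a uniform $r$-subset of $N$, where $r$ is uniform on $\{0,\dots,d\}$ and independent of $N$. Then*

$$H(N\mid R)\le\frac d{2k}\big(H(S)+\log k!\big).$$

*Proof.* List $N$ in a uniformly random order as $J_1,\dots,J_d$, and put $f(r)=H(J_1,\dots,J_r)$. Exchangeability gives

$$f(r+1)-f(r)\le H(J_{r+1}\mid J_2,\dots,J_r)=f(r)-f(r-1).$$

So $f$ is concave, and $f(0)=0$.

Given the set $\{J_1,\dots,J_r\}$, its order is independent of $N$. Hence

$$H(N\mid\{J_1,\dots,J_r\})=H(N\mid J_1,\dots,J_r)\le f(d)-f(r)\le\Big(1-\frac rd\Big)f(d).$$

Averaging over $r$ gives $H(N\mid R)\le f(d)/2\le\frac d{2k}f(k)$. Finally, $f(k)=H(S)+\log k!$. ∎

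## B Proof of the Upper Bound

### B.1 Unbiasedness

Let $M\supseteq A$. Under **A3**, the functions $x_S$ form an orthonormal basis. By **A2**, $\mathbb E[Y_ix_S]=0$ unless $S\subseteq\mathcal N_i$ and $|S|\le\beta$.

Every such $S$ has $|S\setminus\{i\}|\le d$ and $\prod_{j\in S}m_{ij}=1$. If it also has $|S|>\beta^*$, then $\gamma_{|S|}=0$. Since $x_S(\vec1)-x_S(\vec0)=\gamma_{|S|}$, the $i$th summand of (2) has mean

$$\sum_S\gamma_{|S|}\,\mathbb E[Y_ix_S]=Y_i(\vec1)-Y_i(\vec0).$$

### B.2 Variance Analysis

Write $\mathrm{err}(M,A)=\sup_{Y\in\mathcal Y(A)}\sqrt{\mathrm{Var}(\hat\tau_M)}$, where the variance is over $Z$.

**Lemma 4.** *Let $q\le1/2$ and $\Delta=qn\ge1$. If $k\ge2$, assume also that $\Delta^2\le n$. Fix $A\in\mathcal G$, and obtain $M$ by adding each non-edge of $A$ independently with probability $q$. Then, for a constant $C_1=C_1(d,\beta,p)$,*

$$\mathbb E_M\,\mathrm{err}(M,A)\le C_1\sqrt{\Delta^k/n}.$$

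*Proof.* We use repeatedly that at most $(d+1)^2n$ ordered pairs $(i,i')$ have $\mathcal N_i\cap\mathcal N_{i'}\ne\emptyset$.

**The case $k\ge2$.** Split each $S\subseteq\mathcal M_i$ in (2) into $V=S\cap\mathcal N_i$ and $U=S\setminus\mathcal N_i$. Note that $|U|\le k$. Expand $Y_ix_V$ in the basis $(x_T)_{T\subseteq\mathcal N_i}$. By Cauchy–Schwarz, each coefficient has absolute value at most 1.

The $i$th summand is therefore a combination of the functions $x_W$, with coefficients bounded by $C$, where $W$ ranges over

$$\mathcal W_i=\{W\subseteq\mathcal M_i:|W\setminus\mathcal N_i|\le k\}.$$

By orthonormality,

$$\mathrm{err}(M,A)^2\le\frac C{n^2}\sum_{i,i'}\big|(\mathcal W_i\cap\mathcal W_{i'})\setminus\{\emptyset\}\big|.\tag{4}$$

A term with $i=i'$ has expectation at most $2^{d+1}\sum_{r\le k}\Delta^r\le C\Delta^k$. For $i\ne i'$, put $N=\mathcal N_i\cup\mathcal N_{i'}$ and separate two kinds of sets.

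- *Sets $W\not\subseteq N$.* Each unit outside $N$ lies in $\mathcal M_i\cap\mathcal M_{i'}$ independently with probability $q^2$. Since $nq^2\le1$, the expected number of these sets is at most $2^{2d+2}\sum_{r=1}^k(nq^2)^r\le Cnq^2$.
- *Nonempty sets $W\subseteq N$.* There are at most $2^{2d+2}$ of them. If $\mathcal N_i\cap\mathcal N_{i'}=\emptyset$, each lies in $\mathcal M_i\cap\mathcal M_{i'}$ with probability at most $q$.

So the sum in (4) has expectation at most

$$C(n\Delta^k+n^3q^2+n^2q+n)=Cn(\Delta^k+\Delta^2+\Delta+1)\le Cn\Delta^k.$$

Jensen's inequality finishes this case.

**The case $k=1$.** Each $S$ in (2) has at most one element other than $i$. Put $\xi_{ij}=m_{ij}\mathbb I[j\notin\mathcal N_i]$. This matrix satisfies the hypotheses of Lemma 1 with $\sigma^2=q/(1-q)\le2q$.

The $i$th summand of (2) has the form $f_i+g_i\sum_j\xi_{ij}x_j$, where $f_i$ and $g_i$ are functions of $(z_j)_{j\in\mathcal N_i}$ bounded by $C$. Expanding $g_i=\sum_{T\subseteq\mathcal N_i}g_{i,T}\,x_T$ gives

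$$n\hat\tau_M=\sum_if_i+\sum_j\Big(\sum_ig_{i,\emptyset}\,\xi_{ij}\Big)x_j+\sum_i\sum_{\emptyset\ne T\subseteq\mathcal N_i}\ \sum_{j\notin\mathcal N_i}g_{i,T}\,\xi_{ij}\,x_{T\cup\{j\}}.$$

The first sum has standard deviation at most $C\sqrt n$. The second has standard deviation at most $C\max_{a\in[-1,1]^n}\|\xi a\|_2$.

In the third sum, a given set $T\cup\{j\}$ arises from at most $(d+2)(d+1)$ triples $(i,T,j)$. Indeed, there are at most $d+2$ choices of $j$, and then $i$ must lie in $\mathcal N_u$ for a fixed $u\in T$. So this sum has standard deviation at most $C(\sum_{i,j}\xi_{ij}^2)^{1/2}$, whose expectation is at most $Cn\sigma$.

All three bounds are uniform in $Y$. By Lemma 1,

$$\mathbb E_M\,\mathrm{err}(M,A)\le C(n^{-1/2}+\sigma)\le C\sqrt{\Delta/n}.\qquad∎$$

### B.3 The Code

Put $c_1=\min\{1/2,(4C_1)^{-2}\}$ and $q=c_1D/n$. If $C_0\ge c_1^{-k}$, Lemma 4 applies and gives $\mathbb E_M\,\mathrm{err}(M,A)\le\sqrt\varepsilon/4$.

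Call $M$ *good* for $A$ if $M\supseteq A$ and $\mathrm{err}(M,A)\le\sqrt\varepsilon/2$. Suppose $A$ has at most $m$ edges. An Erdős–Rényi graph with edge probability $q$ contains $A$ with probability at least $q^m$. Given that it does, it has the distribution in Lemma 4. By Markov's inequality, it is good with probability at least $q^m/2$.

Draw $\lceil2n^2q^{-m}\rceil$ such graphs independently. The probability that some $A\in\mathcal G$ with at most $m$ edges has no good graph among them is at most $2^{n^2/2}e^{-n^2}<1$. So some list has a good graph for every such $A$. An index into this list takes at most

$$m\big(\Lambda+\log(1/c_1)\big)+O(\log n)\tag{5}$$

bits. Taking $m=dn/2$ proves **Theorem 2**.

For Theorem 1, take $m=dn/2-\lfloor\sqrt\varepsilon\,n/8\rfloor$. Delete at most $\sqrt\varepsilon\,n/8$ edges from $A$ to obtain a graph $A'$ with at most $m$ edges. The summary gives the index of a good graph for $A'$, and uses $n$ more bits to flag the endpoints of the deleted edges.

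Replace the outcomes of flagged units by zero. The resulting potential outcomes belong to $\mathcal Y(A')$. At most $\sqrt\varepsilon\,n/4$ units are flagged, so GATE changes by at most $\sqrt\varepsilon/2$. Hence (2), applied to the modified outcomes, has mean squared error at most $\varepsilon$ for $\tau$.

Since $\sqrt\varepsilon\,n\ge C_0$, we have $\lfloor\sqrt\varepsilon\,n/8\rfloor\ge\sqrt\varepsilon\,n/16$. By (5), the summary uses at most $(1-\sqrt\varepsilon/(8d))\Lambda+C$ bits per edge. This proves the **upper bound in Theorem 1**. ∎

## C Proof of the Lower Bound

Let $\mathcal F$ be an $\varepsilon$-estimable family of $d$-regular networks, with estimator $\hat\tau$. Let $A$ be a random element of $\mathcal F$. Given $A$, choose independently for each $i$ a uniform $k$-subset $S_i$ of $\mathcal N_i^\circ$.

### C.1 Unpredictable Motifs Are Rare

Fix an order of the units, which we write as $1,\dots,n$. Define

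$$\mu_i(S)=\mathbb P(S_i=S\mid\mathcal N_1,\dots,\mathcal N_{i-1}).$$

**Lemma 5.** *For $0<L\le n$,*

$$\eta:=\frac1n\sum_i\mathbb P\big(\mu_i(S_i)\le1/L\big)\le C\sqrt{\varepsilon n/L}.$$

*Proof.* Put $I_i=\mathbb I[\mu_i(S_i)\le1/L]$. When considering unit $i$ and a $k$-set $S\not\ni i$, write $S^+=S$ if $\beta^*\le d$, and $S^+=S\cup\{i\}$ if $\beta^*=d+1$. In both cases $|S^+|=\beta^*$. Put $\gamma=\gamma_{\beta^*}$, which is nonzero.

Choose $c_0\in(0,1/2]$ so that $c_0|x_T(z)|\le1$ whenever $|T|=\beta^*$. Set $\delta=c_0\sqrt{L/n}$.

**Two priors.** Under the first prior, each $Y_i$ is constant and equal to an independent uniform sign. Then $\tau=0$. Let $Q$ be the law of the data. Averaging the risk bound over this prior gives $\mathbb E_Q\hat\tau^2\le\varepsilon$.

Under the second prior, draw $A$ and $(S_i)$ first. Let $Y_i$ be a random $\pm1$-valued function of $(z_j)_{j\in S_i^+}$. All entries of all these truth tables are conditionally independent, with means

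$$\mathbb E[Y_i(z)\mid A,(S_j)]=\delta I_i\,x_{S_i^+}(z).$$

Each $Y_i$ depends on $\beta^*\le\beta$ treatments in $\mathcal N_i$, so $Y\in\mathcal Y(A)$. Now draw $Z$ independently, write $O_i=Y_i(Z)$, and let $P$ be the law of $(Z,O)$.

Given $A$ and $(S_j)$, the effect $\tau$ has mean $\delta\gamma\,\frac1n\sum_iI_i$ and variance at most $2/n\le2\varepsilon$. Therefore $\mathbb E\tau=\delta\gamma\eta$ and $\mathbb E\tau^2\le\delta^2\gamma^2\eta+2\varepsilon$. The risk bound now gives

$$|\mathbb E_P\hat\tau-\mathbb E_Q\hat\tau|\ge\delta|\gamma|\eta-2\sqrt\varepsilon,\qquad\sqrt{\mathbb E_P\hat\tau^2}\le\delta|\gamma|\sqrt\eta+3\sqrt\varepsilon.\tag{6}$$

**Their divergence.** Under $Q$, the observed outcomes are uniform and independent of $Z$. A sign with mean $m$ has divergence at most $m^2$ from a uniform sign. So the chain rule and Jensen's inequality give

$$\mathrm{KL}(P\|Q)\le\sum_i\mathbb E\Big[\mathbb E[O_i\mid Z,O_{<i}]^2\Big]\le\sum_i\mathbb E\Big[\mathbb E[O_i\mid Z,O_{<i},\mathcal N_{<i}]^2\Big].$$

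For $j<i$, the outcome $O_j$ is a function of $\mathcal N_1,\dots,\mathcal N_j$, of $Z$, and of independent randomness used only for unit $j$. Hence $S_i$ is independent of $(Z,O_{<i})$ given $\mathcal N_{<i}$. It follows that

$$\mathbb E[O_i\mid Z,O_{<i},\mathcal N_{<i}]=\delta\sum_{S:\ \mu_i(S)\le1/L}\mu_i(S)\,x_{S^+}(Z).$$

The functions $x_{S^+}$ are orthonormal, and $Z$ is independent of $\mu_i$. So this expression has second moment

$$\delta^2\,\mathbb E\sum_{S:\ \mu_i(S)\le1/L}\mu_i(S)^2\le\frac{\delta^2}L\,\mathbb P(I_i=1).$$

Summing over $i$ gives $\mathrm{KL}(P\|Q)\le\delta^2n\eta/L\le\eta/4$.

**Conclusion.** By Lemma 2 and (6),

$$\delta|\gamma|\eta-2\sqrt\varepsilon\le\frac{\sqrt\eta}2\big(\delta|\gamma|\sqrt\eta+4\sqrt\varepsilon\big)\le\frac{\delta|\gamma|\eta}2+2\sqrt\varepsilon.$$

Thus $\eta\le8\sqrt\varepsilon/(\delta|\gamma|)=C\sqrt{\varepsilon n/L}$. ∎

*Proof of Theorem 3.* Take $\mathcal L_i=\{S:\mu_i(S)>1/L\}$, which has at most $L$ members. If some $k$-subset of $\mathcal N_i^\circ$ is missing from $\mathcal L_i$, then $I_i=1$ with conditional probability at least $1/\binom dk$. So the expected fraction of such units is at most $\binom dk\eta$. ∎

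We also need an integrated form of Lemma 5. Put $\ell=\log(\varepsilon n)=k\log D$ and $X_i=\log(1/\mu_i(S_i))$. For $u\ge0$, apply the lemma with $L=\min(\varepsilon n2^u,n)$ to get

$$\frac1n\sum_i\mathbb P(X_i\ge\ell+u)\le C\big(2^{-u/2}+\sqrt\varepsilon\big).$$

Since $S_i$ takes at most $n^k$ values, we also have $\mathbb P(X_i\ge\ell+u)\le n^k2^{-\ell-u}=2^{k\Lambda-u}$. Integrate the first bound over $[0,k\Lambda]$ and the second over $[k\Lambda,\infty)$. For every order of the units, this gives

$$\sum_i\mathbb E(X_i-\ell)_+\le Cn\big(1+\sqrt\varepsilon\,\Lambda\big).\tag{7}$$

### C.2 Counting the Networks

Applying (7) directly in the chain rule for $H(A)$ would count each edge twice. To avoid this, we predict each neighborhood at the last moment before any part of it is exposed.

*Proof of Theorem 4.* Let $A$ be uniform on $\mathcal F$. Let $v=(v_1,\dots,v_n)$ be an independent, uniformly random order of the units. Write

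$$\Pi_t=(v_1,\mathcal N_{v_1},\dots,v_t,\mathcal N_{v_t})$$

for the history after $t$ steps. Given $\Pi_t$, the order of the remaining units is uniform and independent of $(A,(S_j))$.

Let $h_t(i)$ be the entropy of the conditional law of $S_i$ given the realized value of $\Pi_t$. With $X_i$ defined using the order $v$, we have $\mathbb E[X_i\mid\Pi_t,v_{t+1}=i]=h_t(i)$. So Jensen's inequality and (7) give

$$\sum_{t=0}^{n-1}\mathbb E\big(h_t(v_{t+1})-\ell\big)_+\le Cn\big(1+\sqrt\varepsilon\,\Lambda\big).\tag{8}$$

Let $T_i$ be the number of units that precede every member of $\mathcal N_i$. Let $R_i$ be the set of neighbors of $i$ that precede $i$. Since the graph is undirected, $(T_i,\Pi_{T_i},R_i)$ is determined by $v$ and the neighborhoods of the units before $i$. The chain rule gives

$$\log|\mathcal F|=H(A\mid v)\le\sum_iH(\mathcal N_i^\circ\mid T_i,\Pi_{T_i},R_i).\tag{9}$$

Call $i$ *fresh* at time $t$ if it lies in none of $\mathcal N_{v_1},\dots,\mathcal N_{v_t}$. This event is determined by $\Pi_t$. Moreover, $T_i=t$ exactly when $i$ is fresh at time $t$ and $v_{t+1}\in\mathcal N_i$.

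Condition on $A$ and on a history $\Pi_t$ in which $i$ is fresh. All $d+1$ members of $\mathcal N_i$ are still to come. So $T_i=t$ has probability $(d+1)/(n-t)$, whatever $A$ is. Given this event, the relative order of the members of $\mathcal N_i$ is still uniform.

Consequently, conditioning further on $T_i=t$ does not change the law of $A$ given $\Pi_t$. Also, $R_i$ then has the distribution of $R$ in Lemma 3. That lemma and (9) yield

$$\log|\mathcal F|\le\frac d{2k}\sum_i\big(\mathbb E\,h_{T_i}(i)+\log k!\big).\tag{10}$$

A fresh unit comes next with conditional probability $1/(n-t)$. Therefore

$$\begin{aligned}\sum_i\mathbb E\big(h_{T_i}(i)-\ell\big)_+&=\sum_t\sum_i\frac{d+1}{n-t}\,\mathbb E\Big[\mathbb I[i\text{ fresh at }t]\,\big(h_t(i)-\ell\big)_+\Big]\\&\le(d+1)\sum_t\mathbb E\big(h_t(v_{t+1})-\ell\big)_+.\end{aligned}$$

By (8), this gives $\sum_i\mathbb E\,h_{T_i}(i)\le n\ell+Cn(1+\sqrt\varepsilon\,\Lambda)$. Substituting in (10), with $\ell=k\log D$, proves the theorem. ∎

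If a summary achieves error $\varepsilon$, the family in (3) is $\varepsilon$-estimable. Comparing (3) with Theorem 4 gives $b\ge\Lambda-C\sqrt\varepsilon\,\Lambda-C$. This is the **lower bound in Theorem 1**. ∎

## D Proof for General Designs

Write $\chi_j=2Z_j-1$ and $\chi_S=\prod_{j\in S}\chi_j$.

### D.1 Upper Bound in Theorem 5

**The summary.** Give every unit slots $0,\dots,d$. Attach each edge to one nonzero slot at each of its endpoints, using no slot twice. Call a nonzero slot *free* if no edge is attached to it.

Start from a table that gives every slot an independent uniform label in $\{\pm1,\dots,\pm K\}$. For each edge $\{i,j\}$ with $i<j$, overwrite the label at its slot in $j$ by the negative of the label at its slot in $i$. Denote the final labels by $a_{i,s}$. Given the table, they can be described with $dn$ flag bits and $\lceil\log2K\rceil$ bits per edge.

**The design and estimator.** Draw an independent uniform sign $\omega_a$ for each of the $2K$ labels. Each unit $j$ independently picks a uniform slot $s_j$ and sets $\chi_j=\omega_{a_{j,s_j}}$.

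Put $r_{i,0}=a_{i,0}$, and $r_{i,s}=-a_{i,s}$ for $s\ge1$. For each $j\in\mathcal N_i$ there is a slot $s(j)$ of $i$ such that $r_{i,s(j)}$ is a label of $j$. It is slot 0 if $j=i$, and the slot of the edge $\{i,j\}$ otherwise. Use $\hat\tau=\frac1n\sum_iw_iY_i$, with

$$w_i=\prod_{s=0}^d\big(1+(d+1)\,\omega_{r_{i,s}}\big)-\prod_{s=0}^d\big(1-(d+1)\,\omega_{r_{i,s}}\big).$$

**Bias.** Let $\Gamma_i$ be the list of all labels $a_{j,s}$ with $j\in\mathcal N_i$, together with the labels $r_{i,s}$ for the free slots $s$ of $i$. Call $i$ *clean* if $\Gamma_i$ has no repeated entry.

For a clean unit, the pairs $(\chi_j,\omega_{r_{i,s(j)}})$ for $j\in\mathcal N_i$, and the signs $\omega_{r_{i,s}}$ for free slots, are mutually independent. All these signs are centered, and $\mathbb E[\chi_j\,\omega_{r_{i,s(j)}}]=1/(d+1)$. Hence

$$\mathbb E[w_i\chi_S]=1-(-1)^{|S|}\qquad\text{for all }S\subseteq\mathcal N_i.$$

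By linearity, $\mathbb E[w_iY_i]=Y_i(\vec1)-Y_i(\vec0)$.

**Mean squared error.** Every $w_iY_i$ is bounded by $C$. Two of them are independent if $\Gamma_i$ and $\Gamma_{i'}$ are disjoint, since this also forces $\mathcal N_i\cap\mathcal N_{i'}=\emptyset$. So, for every $Y$, the mean squared error is at most

$$\frac Cn\,\#\{i\text{ not clean}\}+\frac C{n^2}\,\#\{(i,i'):\Gamma_i\cap\Gamma_{i'}\ne\emptyset\}.\tag{11}$$

Over the random table, any two entries of $\Gamma_i$ are either independent and uniform or negatives of each other. The same holds for an entry of $\Gamma_i$ and an entry of $\Gamma_{i'}$ when $\mathcal N_i\cap\mathcal N_{i'}=\emptyset$. Each such pair coincides with probability at most $1/(2K)$.

Thus (11) has expectation at most $C(1/K+1/n)$. This is at most $\varepsilon/2$ for a suitable $K=O(1/\varepsilon)$, once $C_0$ is large. So a random table achieves error $\varepsilon$ for a given $A$ with probability at least $1/2$.

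Since $|\mathcal G|\le2^{n^2/2}$, some list of $n^2$ tables contains a suitable table for every $A$. Naming that table adds $O(\log n)$ bits. The total is at most $\log(1/\varepsilon)+C$ bits per edge. ∎

### D.2 Lower Bound in Theorem 5

Take the family $\mathcal F$ from (3). All its networks share one design and one set of weights. Subtracting the errors for $Y$ and $-Y$ removes $w_0$ and gives

$$\Big\|\frac1n\sum_iw_iY_i-\tau\Big\|_{L^2}\le\sqrt\varepsilon\qquad\text{for all }A\in\mathcal F,\ Y\in\mathcal Y(A).\tag{12}$$

Constant outcomes show that each $w_i$ is square-integrable. Put $\theta_{ij}=\mathbb E[w_i\chi_j]$ and $\mathcal M_i=\{j:\theta_{ij}\ge1\}$.

**These sets are small.** For $u\in L^2$, apply (12) to the constant outcomes $Y_i=\operatorname{sign}\mathbb E[w_iu]$. Cauchy–Schwarz gives

$$\frac1n\sum_i|\mathbb E[w_iu]|\le\sqrt\varepsilon\,\|u\|_{L^2}.$$

Take $u=\sum_jg_j\chi_j$, and average over independent standard Gaussians $g_j$. Since $\mathbb E_g\|u\|_{L^2}^2=n$ and $\mathbb E|g_1|\ge1/2$, we obtain

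$$\frac1n\sum_i\sqrt{|\mathcal M_i|}\le\frac1n\sum_i\Big(\sum_j\theta_{ij}^2\Big)^{1/2}\le2\sqrt{\varepsilon n}.\tag{13}$$

**They are nearly supersets.** Fix $A\in\mathcal F$. Call $i$ *missed* if it has a neighbor $j(i)\notin\mathcal M_i$. Set $Y_i=\chi_{j(i)}$ for missed units and $Y_i=0$ for the others. Each missed unit contributes $2/n$ to $\tau$ and less than $1/n$ to the mean of the estimator. By (12), at most $\sqrt\varepsilon\,n$ units are missed.

**Counting.** Let $A$ be uniform on $\mathcal F$. Put $\alpha_i=\mathbb P(i\text{ is missed})$ and $D_i=\max(|\mathcal M_i|,\varepsilon n)$. Conditioning on whether $i$ is missed gives

$$H(\mathcal N_i^\circ)\le1+(1-\alpha_i)\,d\log D_i+\alpha_i\,d\log n\le1+d\log D_i+\alpha_i\,d\log\frac1\varepsilon.$$

By (13), $\frac1n\sum_i\sqrt{D_i}\le3\sqrt{\varepsilon n}$. Concavity of the logarithm then gives $\frac1n\sum_i\log D_i\le\log(9\varepsilon n)$.

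Shearer's inequality (Chung et al., 1986) states that if every coordinate of a random vector lies in at least two blocks, then its entropy is at most half the sum of the block entropies. Apply it to the edge indicators, with one block for each unit. Since $\sum_i\alpha_i\le\sqrt\varepsilon\,n$ and $\sqrt\varepsilon\log(1/\varepsilon)$ is bounded,

$$\log|\mathcal F|\le\frac12\sum_iH(\mathcal N_i^\circ)\le\frac{dn}2\big(\log(\varepsilon n)+C\big).$$

Comparing with (3) gives $b\ge\log(1/\varepsilon)-C$. ∎
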